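# How much can be pruned without distributivity: game trees over finite lattices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep α-β cuts are sound over a lattice only when it is distributive. We ask whether the *savings* of α-β need distributivity too, and show that they do not. To each finite lattice we attach a number $\delta\in\mathbb N\cup\{\infty\}$, its *defect*. On uniform trees of fixed degree $b$ and height $h$, proving the game value takes $\Theta(h^\delta b^{h/2})$ leaves for the worst payoffs when $\delta$ is finite, and exponentially more otherwise. Defect zero characterizes the bounded homomorphic images of free lattices, which include the pentagon and the lattices of permutations. For these we give a randomized pruning algorithm whose cost on uniform trees is within a constant factor of the optimum for win/lose games. On arbitrary trees, finite defect allows evaluation within a polylogarithmic factor of the best randomly ordered α-β on win/lose payoffs. Infinite defect forces $\Omega(N)$ reads on some $N$-leaf trees where the latter makes $O(N^{0.754})$. All constants may depend on the lattice.

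## 1 Introduction

A game of Chess ends in one of three ways, and each player can rank them. Other games end in a set, a constraint or a ranking of candidates, and two such outcomes may be incomparable. Their trees are evaluated with more general operations than $min$ and $max$, and we would still like to skip most of the leaves.

Loddo and Saiu [13] separate two kinds of hypotheses behind pruning: the *rationality* of a player, which is an absorption identity, and *distributivity*. With both identities and both distributive laws one has α-β; with one of each, their tropical α-pruning. This suggests a further case. *How much can be pruned if both players are rational and no distributive law is assumed?* For commutative operations, such an algebra is just a lattice.

The closest earlier result looks discouraging. Ginsberg and Jaffray [9] proved that shallow cuts are sound in every lattice, but that full α-β is sound exactly in the distributive ones; see also [12] and, more recently, [11, 15]. These theorems concern the correctness of particular cuts, and leave open what a different algorithm could save. The classical quantitative results concern totally ordered values: about $b^{h/2}$ leaves prove the value of a uniform tree [10], and a uniform win/lose game has randomized complexity $\Theta(\lambda_b^h)$ for an explicit $\lambda_b<b$ [17]. We know of no corresponding results for non-distributive lattices.

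We answer the question for finite lattices, in the spirit of the classifications known for regular languages [1] and for circuits over finite semirings [7]. A single invariant, the *defect* $\delta$ (Section 3), governs three results, in which the lattice is fixed and has at least two elements.

- On uniform trees of fixed degree $b$, the smallest proof of the value has, for the worst payoffs, $\Theta(h^\delta b^{h/2})$ leaves if $\delta$ is finite and $\Omega((1+\varepsilon)^hb^{h/2})$ otherwise (Section 4). So the Knuth–Moore bound survives exactly in the lattices that are *bounded* in the sense of McKenzie [14].
- Over these lattices, a new pruning algorithm evaluates uniform trees with $O(\lambda_b^h)$ expected reads, which is optimal (Section 5).
- If $\delta$ is finite, every tree can be evaluated within a polylogarithmic factor of the cost of the best randomly ordered α-β on its win/lose games. If $\delta$ is infinite, there are non-uniform trees where α-β reads $O(N^{0.754})$ of the $N$ leaves of a win/lose game, while lattice payoffs force $\Omega(N)$ reads (Section 6).

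## 2 Lattice games and their cost

### 2.1 Syntax and semantics

The algebras of [13] have two associative operations $\oplus$ and $\odot$. In the presence of neutral elements, the two rationality conditions are
$$x\oplus(y\odot x\odot z)=x,\qquad x\odot(y\oplus x\oplus z)=x .$$
For commutative operations they are the absorption laws of a lattice, so we write $\vee$ and $\wedge$ instead. From now on $L$ is a finite lattice with $n\ge2$ elements, least element $\bot$ and greatest element $\top$. Its dual is $L^d$, and $\mathbf 2=\{0,1\}$ is the lattice of win/lose games. Implicit constants may depend on $L$ and on the degree $b$.

**Definition 1 (Game).** A *tree* is a finite rooted tree whose internal nodes have at least two children and are marked $\vee$ (the player) or $\wedge$ (the opponent). A *payoff* labels the leaves by elements of $L$, and gives every node $v$ a value $\mathrm{val}(v)$ by applying the marked operations. The *uniform tree* $T_{b,h}$ is the complete tree of degree $b\ge 2$ and height $h$ with alternating marks; either side may move first.

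Exchanging the marks turns games over $L$ into games over $L^d$. This is what we use when we argue by duality.

### 2.2 Cost

An algorithm knows the tree and pays one unit for reading a leaf.

**Definition 2 (Cost measures).**

- A set of leaves *forces* a property of a payoff if every payoff agreeing with it on that set has the property. A *certificate* is a set forcing the value of the root. $C(L,T)$ is the maximum, over payoffs, of the size of a smallest certificate.
- $R(L,T)$ is the least worst-case expected cost of a randomized algorithm that always returns the value of the root.
- An *ordering* of $T$ gives each internal node a probability distribution on the orders of its children. On a win/lose game, *α-β* draws these orders independently and evaluates children recursively, leaving a $\vee$-node at the first 1 and a $\wedge$-node at the first 0. $A(T)$ is its worst-case expected cost under the best ordering.

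The leaves read by a correct algorithm form a certificate, so $C(L,T)\le R(L,T)$. Call a leaf *essential* for a payoff if changing its label to $\bot$ changes the value of the root. An essential leaf belongs to every certificate.

Let $P(v)$ be the largest number of leaves in a strategy of the player from $v$. It is 1 at a leaf, the maximum over the children at a $\vee$-node, and their sum at a $\wedge$-node. Let $P^d$ be the dual quantity. Then
$$C(\mathbf 2,T)=\max\{P(T),P^d(T)\}.$$
Indeed, the leaves of a winning strategy are a certificate, and if they are the only leaves favourable to the winner then all of them are needed. In particular $C(\mathbf 2,T_{b,h})=b^{\lceil h/2\rceil}$.

**Fact 1 (Saks and Wigderson [17]).** *Both $R(\mathbf 2,T_{b,h})$ and $A(T_{b,h})$ are $\Theta(\lambda_b^h)$, where $\lambda_b=\frac14\big(b-1+\sqrt{b^2+14b+1}\big)$ is the positive root of $\lambda^2=\frac{b-1}2\lambda+b$.*

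Notice that $\lambda_b<b$ and $\log_2\lambda_2=0.7537\ldots$

## 3 The defect of a lattice

Let $J$ be the set of *join-irreducible* elements of $L$, those $p$ with exactly one lower cover $p_*$. Every element is the join of the members of $J$ below it. In a distributive lattice, $p\le x\vee y$ implies $p\le x$ or $p\le y$, so the player can always secure $p$ with a single move. In general she may have to assemble $p$ from several moves.

**Definition 3 (Rule).** For $p\in J$ and $Q\subseteq J\setminus\{p\}$, we call $p\Rightarrow Q$ a *rule* if
$$p\le\bigvee Q\qquad\text{and}\qquad p\not\le q_*\vee\bigvee(Q\setminus\{q\})\quad\text{for every }q\in Q .$$
We draw an *edge* $p\to q$ if $q\in Q$ for some rule $p\Rightarrow Q$.

No member $q$ of $Q$ lies above $p$, since this would give $p\le q_*$. Hence $|Q|\ge2$. Rules are the *minimal nontrivial join covers* of lattice theory, and the edges form the *join-dependency relation* $D$ [6]. The following lemma is standard.

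**Lemma 1 (Refinement).** *Let $p\in J$ and $p\le x_1\vee\dots\vee x_k$. Either $p\le x_i$ for some $i$, or there is a rule $p\Rightarrow Q$ in which every $q\in Q$ lies below some $x_i$.*

*Proof.* Assume the first case fails. The members of $J$ lying below some $x_i$ form a down-set of $J$ that omits $p$ and has join at least $p$. Inside it choose a minimal down-set $X$ with $p\le\bigvee X$, and let $Q$ consist of the maximal elements of $X$. For $q\in Q$, the down-set $X\setminus\{q\}$ contains $Q\setminus\{q\}$ and all members of $J$ below $q_*$. By minimality its join is not above $p$. ∎

Write $p\sim q$ if each can be reached from the other by a possibly empty walk. The equivalence classes are the *components*.

**Definition 4 (Defect).** An edge $p\to q$ is a *fork* if there is a rule $p\Rightarrow Q$ containing both $q$ and another element $q'\ne q$ with $q'\sim p$. Let $\delta(p)$ be the supremum of the number of forks on a walk starting at $p$. The *defect* $\delta(L)$ is the maximum of these numbers, computed in $L$ and in $L^d$.

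Clearly $\delta(p)$ depends only on the component of $p$. Since $|Q|\ge2$ in every rule, $\delta(L)=0$ exactly when neither graph has a cycle. Also, $\delta(L)=\infty$ exactly when some fork lies on a cycle, that is, when some rule $p\Rightarrow Q$ of $L$ or $L^d$ has two members in the component of $p$. If rules are read as productions, these two extremes are the non-recursive and the expansive grammars.

Defect zero is a classical notion. A finite lattice is *bounded*, in McKenzie's sense, if it is the image of a finitely generated free lattice under a homomorphism each of whose fibres has a least and a greatest element.

**Definition 5 (Doubling [4]).** Let $I=[s,t]$ be an interval of a lattice $K$. The lattice $K[I]$ has universe $(K\setminus I)\uplus(I\times\mathbf 2)$. With $\pi:K[I]\to K$ the evident projection, $x\le y$ holds when $\pi x\le\pi y$, unless $x\in I\times\{1\}$ and $y\in I\times\{0\}$. The map $\pi$ is a lattice homomorphism.

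**Fact 2 ([4, 14]; see [6, Chapter II]).** *For a finite lattice the following are equivalent: it is bounded; neither it nor its dual has a $D$-cycle; it is obtained from the one-element lattice by a sequence of interval doublings.*

**Example 1.**

- Distributive lattices have no rules. The pentagon, with $a<p$ on one side and $c$ on the other, is self-dual and has the single rule $p\Rightarrow\{a,c\}$. These have defect 0, as do all Tamari lattices [8] and the weak order on the permutations of any finite set [3].
- The seven intervals of $\{1,2,3\}$, including the empty one, form a lattice whose only rule is $2\Rightarrow\{1,3\}$. The rules of its dual are $1\Rightarrow\{12,3\}$ and $3\Rightarrow\{23,1\}$. The defect is 1.
- In the diamond $M_3$, each atom has a rule consisting of the other two. The defect is infinite.

## 4 Certificates

### 4.1 Building certificates

**Lemma 2 (Forcing).** *Let $\delta=\delta(L)<\infty$. There is a constant $c$, depending only on $L$, such that whenever $x\le\mathrm{val}(v)$ at a node of height at most $h$, this inequality is forced by at most $c(h+1)^\delta P(v)$ leaves.*

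*Proof.* It suffices to treat $x=p\in J$. For each component $S$, with $j=\delta(p)$ for $p\in S$, we prove the bound $c_S(h+1)^jP(v)$. By induction we may assume this for the other components reachable from $S$, with constants at most $c'\ge1$. Put $c_S=nc'$ and use a second induction, on $h$.

At a leaf, take the leaf. At a $\wedge$-node, force $p$ at all the children. At a $\vee$-node with a child of value at least $p$, force $p$ at that child. In the remaining case Lemma 1 gives a rule $p\Rightarrow Q$, and we force each $q\in Q$ at a child of value at least $q$.

If $Q$ misses $S$, this takes at most $nc'h^jP(v)$ leaves, because $\delta(q)\le j$. Otherwise, as the defect is finite, $Q$ has exactly one member in $S$. The edges to its other members $q$ are forks, so $\delta(q)\le j-1$. The number of leaves is then at most
$$(c_Sh^j+nc'h^{j-1})P(v)\le c_S(h+1)^jP(v).\qquad∎$$

### 4.2 Building hard payoffs

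Let $U_k$ be the tree $T_{b,2k}$ with a $\wedge$-root. For $p\in J$, let $b^k\nu_k(p)$ be the largest number of essential leaves of a payoff on $U_k$ whose value is exactly $p$. Thus $\nu_0(p)=1$.

**Lemma 3 (Amplification).** *The sequence $\nu_k(p)$ is non-decreasing in $k$. If $p\Rightarrow Q$ is a rule and $q,q'\in Q$ are distinct, then*
$$\nu_{k+2}(p)\ \ge\ \tfrac1b\,\nu_k(p)+\big(1-\tfrac1b\big)\big(\nu_k(q)+\nu_k(q')\big).\tag{1}$$

*Proof.* An element of $L$ will also denote the corresponding constant payoff. For payoffs $X,Y$ on $U_k$ of values $x,y$, let $[X,Y]$ be a $\vee$-node with children $X$, $Y$ and $b-2$ copies of $\bot$. Let $\langle X,Y\rangle$ be a $\wedge$-node over $b$ copies of $[X,Y]$. This is a payoff on $U_{k+1}$ of value $x\vee y$. If the value of a single copy of $X$ drops to $x'\le x$, the value of $\langle X,Y\rangle$ becomes $x'\vee y$; similarly for $Y$. Taking $Y=\bot$ proves monotonicity.

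Now let $X,Y,Z$ attain $\nu_k(q),\nu_k(q'),\nu_k(p)$, and let $w=\bigvee(Q\setminus\{q,q'\})$. Form a $\wedge$-node with one child $[\langle Z,\bot\rangle,\bot]$ and $b-1$ children $[\langle X,Y\rangle,w]$. This payoff on $U_{k+2}$ has value $p\wedge(q\vee q'\vee w)=p$. It contains $b$ copies of $Z$, and $b(b-1)$ copies of each of $X$ and $Y$.

The essential leaves of all these copies remain essential. For $Z$ this is immediate. For $X$, the change makes one child of the root at most $q_*\vee q'\vee w$, which is not above $p$; the case of $Y$ is symmetric. Counting gives (1). ∎

**Lemma 4 (Growth).** *If some walk from $p$ contains $j$ forks, then $\nu_k(p)=\Omega(k^j)$. If a fork leaving $p$ lies on a cycle, then $\nu_k(p)\ge(1+2^{-n})^{\lfloor k/(2n)\rfloor}$.*

*Proof.* Let $S$ be the component of $p$ and let $\mu_k=\min_{r\in S}\nu_k(r)$. We first show that every fork $p\to q$ satisfies
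$$\mu_{k+2n}\ge\mu_k+2^{-n}\nu_k(q).\tag{2}$$
Using (1) with $q'\in S$ gives $\nu_{k+2}(p)\ge\mu_k+\nu_k(q)/2$. This gain travels backwards along the edges of $S$: if $r\to r'$ is such an edge, $i\ge k$ and $\nu_i(r')\ge\mu_k+\eta$ with $\eta\ge 0$, then (1) gives $\nu_{i+2}(r)\ge\mu_k+\eta/2$. Every member of $S$ reaches $p$ inside $S$ in at most $n-1$ steps, so (2) follows by monotonicity.

If the fork is on a cycle, then $\nu_k(q)\ge\mu_k$, and (2) proves the second claim.

For the first claim, use induction on the length of the walk, starting from $\nu_k\ge1$. Let $p\to q$ be its first edge. If this is a fork, then $\nu_k(q)=\Omega(k^{j-1})$, and summing (2) gives $\mu_k=\Omega(k^j)$. Otherwise $\nu_k(q)=\Omega(k^j)$, and (1) gives $\nu_{k+2}(p)\ge\nu_k(q)/2$. ∎

**Theorem 1 (Certificate size).** *Fix a finite lattice $L$ with at least two elements and a degree $b\ge2$.*

1. *If $\delta=\delta(L)$ is finite, then $C(L,T_{b,h})=\Theta(h^\delta b^{h/2})$. Moreover $C(L,T)\le c(h+1)^\delta C(\mathbf 2,T)$ for every tree $T$ of height $h$, where $c$ depends only on $L$.*
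2. *If $\delta(L)=\infty$, then $C(L,T_{b,h})=\Omega((1+\varepsilon)^hb^{h/2})$, where $\varepsilon>0$ depends only on $L$.*

*Proof.* Lemma 2 and its dual force the value of the root from below and from above, which gives the upper bounds.

For the lower bounds, by duality we may assume that the defect is attained in $L$ itself. Let $k=\lfloor(h-1)/2\rfloor$. Any payoff on $U_k$ extends to $T_{b,h}$ without losing essential leaves. At the surplus levels, above or below $U_k$, use one child of each node and fill its siblings with $\bot$ under $\vee$ and with $\top$ under $\wedge$. Thus $C(L,T_{b,h})\ge b^k\nu_k(p)$ for all $p\in J$, and Lemma 4 applies. ∎

**Corollary 1 (Closure).** *Passing to a sublattice or a quotient does not increase the defect, and $\delta(L\times L')=\max\{\delta(L),\delta(L')\}$. Every finite modular lattice that is not distributive has infinite defect.*

*Proof.* A certificate over $L$ is also one over a sublattice. For a payoff over a quotient, a certificate for any lift of it will do. For a product, take the union of certificates for the two coordinates. Theorem 1 turns these bounds on $C$ into bounds on $\delta$. Finally, a modular non-distributive lattice contains $M_3$. ∎

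### 4.3 Non-uniform trees

By Theorem 1, defect zero costs only a constant factor in certificate size on *every* tree. Any positive defect produces trees where nothing can be pruned.

**Proposition 1 (Combs).** *If $\delta(L)\ge1$, there are two infinite families of trees on which $C(L,T)$ equals the number $N$ of leaves. In the first $C(\mathbf 2,T)\le2\sqrt N$, and in the second $A(T)=O(N/\log N)$.*

*Proof.* By duality assume that $L$ has a cycle. A *tooth* is a $\wedge$-node over leaves. A *comb* is either a leaf, or a $\wedge$-node whose children are one leaf and some $\vee$-nodes, each of which joins a smaller comb and a tooth.

For each $p$ on the cycle, every comb has a payoff of value $p$ with all leaves essential. A single leaf gets the label $p$. For a larger comb, let $p\to q$ be the next edge of the cycle, coming from the rule $p\Rightarrow Q$, and let $w=\bigvee(Q\setminus\{q\})$. Label the leaf under the root by $p$ and the teeth by $w$, and give the smaller combs value $q$ by induction. Changing a leaf below one of the $\vee$-nodes to $\bot$ makes that node at most $q_*\vee w$ or equal to $q$. Neither is above $p$.

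For the first family, nest $m$ levels, each with one $\vee$-node and a tooth of $m$ leaves. Then $N=m^2+m+1$, $P=2m$ and $P^d=m+1$.

For the second, let $F_0$ be a leaf, and let $F_{k+1}$ have two $\vee$-nodes, each joining $F_k$ and a tooth of $2^{k+1}$ leaves. Then $F_k$ has $\Theta(k2^k)$ leaves. Let α-β read the single leaf first, take the $\vee$-nodes in uniformly random order, and visit a comb before its tooth. We claim that $F_k$ costs at most $9\cdot2^k$ when its value is 0, and at most $12\cdot2^k-1$ when it is 1. Assuming this, the corresponding bounds for a $\vee$-node are $11\cdot2^k$ and $12\cdot2^k-1$. Those for $F_{k+1}$ are then $1+11\cdot2^k+6\cdot2^k\le9\cdot2^{k+1}$ and $1+2(12\cdot2^k-1)=12\cdot2^{k+1}-1$. ∎

## 5 Pruning by doubling

A small certificate still has to be found. By Fact 2, for defect zero it is enough to turn an evaluator `value_K` for a lattice $K$ into one for $L=K[I]$, where $I=[s,t]$.

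We use the two fixed thresholds $\alpha=(t,0)$ and $\beta=(s,1)$. They resemble the null window of Pearl's test procedure [16], except that they are usually incomparable.

**Definition 6 (Type).** An element $x\in K[I]$ is *low* if $x\le\alpha$, *high* if $x\ge\beta$, and *stray* otherwise.

No element is both low and high, since $\beta\not\le\alpha$. For $y\in I$, the element $(y,0)$ is low and $(y,1)$ is high. Hence $x$ is determined by $\pi x$ and its type.

The function below computes the type of a node. It behaves like α-β until it meets a stray child. At that point it abandons the remaining children and evaluates the current node in the smaller lattice, by running `value_K` on the projected payoff.

```
function type(v)
  if v is a leaf then return the type of its label
  if v is a ∨-node then (pass, stop) := (low, high)
                   else (pass, stop) := (high, low)
  for each child u of v, in uniformly random order do
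    τ := type(u)
    if τ = stop then return stop
    if τ = stray then
      y := value_K(v)
      if v is a ∨-node then return the type of max π⁻¹(y)
                       else return the type of min π⁻¹(y)
  return pass
```

**Lemma 5 (Soundness).** *`type(v)` returns the type of $\mathrm{val}(v)$.*

*Proof.* By induction on the height; by duality, let $v$ be a $\vee$-node. A high child makes $v$ high, and if all children are low then so is $v$. If some child is stray, then $v$ is not low. Its value therefore cannot be $(y,0)$ with $y\in I$, and so it is the greatest element of its fibre. ∎

Calls to `value_K` can occur at every level, so one might expect to lose a factor $h$. However, a stray child has itself been cut short, and the next lemma shows that this saving pays for the call.

**Lemma 6 (Cost of a doubling).** *Let $\lambda=\lambda_b$. If `value_K` has expected cost at most $c\lambda^h$ on $T_{b,h}$, for every $h$, every payoff and either first mover, then `type` has expected cost $O(\lambda^h)$ on these trees.*

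*Proof.* Call a node *full* if it is a low $\vee$-node or a high $\wedge$-node. Let $f_h$ and $g_h$ be the largest expected costs at full and non-full nodes of height $h$, with $f_0=g_0=1$. Since turns alternate, the children of a full node are not full, so
$$f_h\le b\,g_{h-1}.$$

A non-full $\vee$-node has a child that is not low, and the loop ends at the first such child. The children scanned before it are low, hence not full, and their expected number is at most $(b-1)/2$. The last child scanned is either high, or stray and followed by one call to `value_K`. A stray node is not full. The case of a $\wedge$-node is dual, so
$$g_h\le\tfrac{b-1}2\,g_{h-1}+\max\{f_{h-1},\ g_{h-1}+c\lambda^h\}.$$

Put $B=\max\{1,\ c\lambda^2/(b-\lambda)\}$. We claim that $g_h\le B\lambda^h$ and $f_h\le Bb\lambda^{h-1}$. Both hold for $h=0$, and the inductive step for $f_h$ is immediate. By the choice of $B$,
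$$g_{h-1}+c\lambda^h\le B\lambda^{h-1}+B(b-\lambda)\lambda^{h-2}=Bb\lambda^{h-2},$$
which is also the bound for $f_{h-1}$. Hence $g_h\le B\big(\frac{b-1}2\lambda+b\big)\lambda^{h-2}=B\lambda^h$. ∎

**Theorem 2 (Optimal pruning at defect zero).** *Let $L$ be a finite lattice with at least two elements that is bounded in McKenzie's sense. For every fixed $b\ge2$,*
$$R(L,T_{b,h})=\Theta(\lambda_b^h).$$

*Proof.* The one-element lattice needs no reads. For each doubling given by Fact 2, call `value_K` and `type` at the root, and apply Lemmas 5 and 6. The lower bound is Fact 1 for the sublattice $\{\bot,\top\}$. ∎

## 6 Role reversal

We now turn to arbitrary trees. The obstacle to pruning is the possibility that a move of one side imitates a move of the other.

### 6.1 Reversals

A *translation* is a composition of maps $x\mapsto x\vee c$ and $x\mapsto x\wedge c$ with constants $c\in L$. A *prime pair* is a pair $e=(e_0,e_1)$ in which $e_1$ covers $e_0$. An *$e$-probe* is a translation with values in $\{e_0,e_1\}$, which we also read as the bits 0 and 1. For instance $\rho_e(x)=(x\wedge e_1)\vee e_0$ is an $e$-probe fixing $e_0$ and $e_1$.

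**Definition 7 (Reversal).** A *reversal* consists of a prime pair $e$, translations $\sigma,\sigma'$ and an $e$-probe $\varphi$ such that
$$\varphi(\sigma x\vee\sigma'y)=x\wedge y\qquad\text{for all }x,y\in\{e_0,e_1\},\tag{3}$$
or such that the same identity holds with $\vee$ and $\wedge$ exchanged.

Given (3) and two trees $X,Y$, let $G(X,Y)$ be the binary tree of the expression $\varphi(\sigma X\vee\sigma'Y)$. Each constant becomes an *auxiliary* leaf carrying that label.

**Lemma 7 (Reversals and defect).** *$L$ has a reversal if and only if $\delta(L)=\infty$.*

*Proof.* Suppose $\delta(L)=\infty$. Up to duality there is a rule $p\Rightarrow Q$ with distinct $q,q'\in Q$ in the component of $p$. For $r\in J$, the probe $\rho_{(r_*,r)}$ returns $r$ exactly on the elements above $r$. So for any rule $r\Rightarrow Q'$ and any $s\in Q'$, the translation
$$x\mapsto\rho_{(r_*,r)}\big(x\vee\textstyle\bigvee(Q'\setminus\{s\})\big)$$
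sends $(s_*,s)$ to $(r_*,r)$. Composing these along walks from $q$ and $q'$ to $p$, we obtain translations $\sigma,\sigma'$ sending $e=(p_*,p)$ to $(q_*,q)$ and $(q'_*,q')$. Then (3) holds with $\varphi(x)=\rho_e\big(x\vee\bigvee(Q\setminus\{q,q'\})\big)$.

Conversely, suppose up to duality that (3) holds. Let $E_0$ be a leaf labelled $e_1$, and let $E_{k+1}=G(E_k,E_k)$. The value of $E_k$ is $e_1$, and it drops to $e_0$ if any one of the $2^k$ non-auxiliary leaves does. So at least $2^k$ leaves are needed to force $e_1\le\mathrm{val}(E_k)$. But the height of $E_k$ is $O(k)$, and so is $P(E_k)$, because every $\wedge$-node has a leaf as one of its two children. By Lemma 2 the defect cannot be finite. ∎

**Remark 1 (Large finite defects).** Finite defects are unbounded. Let $L$ have finite defect and let $r\in J$. In $K=L\times\mathbf 2$, identify $L$ with $L\times\{0\}$ and put $s=(\bot,1)$. Let
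$$L'=\{(x,i)\in K\times\mathbf 2:\ i=0\text{ or }x\ge r\text{ or }x\ge s\}.$$
This is a lattice with componentwise joins. It contains $K$, and hence $L$, as an ideal, so it keeps their rules. The elements $r'=(r,1)$ and $s'=(s,1)$ are join-irreducible, with rules $r'\Rightarrow\{r,s'\}$ and $s'\Rightarrow\{s,r'\}$. Thus $\delta(r')\ge\delta(r)+1$.

The defect of $L'$ is still finite. The projection onto $K$ is a homomorphism whose fibres are chains. Suppose that $L'$ satisfies (3), the dual case being alike. If $e_0,e_1$ have different projections, we obtain a reversal in $K$, against Corollary 1 and Lemma 7. Otherwise $\sigma e_1\vee\sigma'e_0$ and $\sigma e_0\vee\sigma'e_1$ lie in one fibre. One of them then equals their join $\sigma e_1\vee\sigma'e_1$, against (3).

### 6.2 Passing probes down the tree

Let $\theta$ be a minimal nontrivial congruence of $L$. Its classes are intervals, so we may fix a prime pair $e$ inside one of them. The first half of the next proof is a form of Dilworth's description of lattice congruences [5].

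**Lemma 8 (Probes).** *Any two distinct elements of a $\theta$-class are separated by an $e$-probe. If $L$ has no reversal, every $e$-probe preserves joins and meets within each $\theta$-class.*

*Proof.* Let $f$ be any prime pair inside a $\theta$-class, and write $x\equiv y$ when all $f$-probes agree on $x$ and $y$. This equivalence is preserved by translations, so it is a congruence. Since $\rho_f$ separates $f_0$ from $f_1$, the intersection of $\equiv$ and $\theta$ is strictly smaller than $\theta$, and hence is equality. Taking $f=e$ proves the first claim. For general $f$, we see that some $f$-probe $\sigma_f$ separates $e_0$ from $e_1$. Being monotone, it sends $e$ to $f$.

Suppose that an $e$-probe $\varphi$ fails to preserve joins in some class. By monotonicity the class contains $x,y$ with $\varphi x=\varphi y=0$ and $\varphi(x\vee y)=1$. Choose such a pair minimal in the componentwise order. Neither element is the least of the class, so they have lower covers $x',y'$ in the class. Minimality gives $\varphi(x'\vee y)=\varphi(x\vee y')=0$. Then $\sigma_{(x',x)}$, $\sigma_{(y',y)}$ and $\varphi$ satisfy (3), a contradiction. The argument for meets is dual. ∎

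In the *will* rules of [13], a node hands a threshold to its descendants. Here it hands down a probe. Fix a payoff, and assign any $e$-probe to the root. If $v$ has the probe $\varphi_v$, give each child $u$ the probe
$$\varphi_u(x)=\begin{cases}\varphi_v(x\vee z_v^-)&\text{if $v$ is a $\vee$-node,}\\ \varphi_v(x\wedge z_v^+)&\text{if $v$ is a $\wedge$-node,}\end{cases}$$
where $[z_v^-,z_v^+]$ is the $\theta$-class of $\mathrm{val}(v)$. This only requires the value of $v$ in the quotient $L/\theta$.

**Lemma 9 (Win/lose simulation).** *If $L$ has no reversal, the bits $\varphi_v(\mathrm{val}(v))$ are the node values of a win/lose game on the same tree.*

*Proof.* Let $v$ be a $\vee$-node. For each child $u$, the element $\mathrm{val}(u)\vee z_v^-$ lies between $z_v^-$ and $\mathrm{val}(v)$. These elements therefore belong to one $\theta$-class, and their join is $\mathrm{val}(v)$. By Lemma 8,
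$$\varphi_v(\mathrm{val}(v))=\bigvee_u\varphi_v(\mathrm{val}(u)\vee z_v^-)=\bigvee_u\varphi_u(\mathrm{val}(u)).$$
The other case is dual. ∎

### 6.3 The cost of the simulation

We will run α-β on this win/lose game, computing values in $L/\theta$ as they are needed. To bound the cost we need three properties of α-β. Fix an ordering. Let $\kappa_i(v)$ be the largest expected cost of α-β started at $v$, over win/lose payoffs with $\mathrm{val}(v)=i$, and let $\kappa(v)=\max\{\kappa_0(v),\kappa_1(v)\}$.

**Lemma 10 (Accounting).**

1. *$\kappa(v)\le2\kappa_i(v)$ for $i=0,1$.*
2. *For every win/lose payoff and every set $V$ of nodes, none an ancestor of another,* $\sum_{v\in V}\Pr[v\text{ is entered}]\,\kappa(v)\le2\kappa(\mathrm{root})$.
3. *Given a path from $v$ down to a leaf, call a node* hanging *if it is off the path and its parent is on it. Then $\sum_{u\text{ hanging}}\kappa(u)\le4\kappa(v)$.*

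*Proof.* (1) Use induction, the case of a leaf being trivial. By duality let $v$ be a $\vee$-node. Let $u_j$ be its children, and put $a_j=\kappa_0(u_j)$ and $a=\sum_ja_j=\kappa_0(v)$. First, $\kappa_1(v)\le\sum_j\kappa(u_j)\le2a$. Next, making $u_j$ the only child of value 1 gives
$$\kappa_1(v)\ge\frac{a_j}2+\sum_{i\ne j}\Pr[u_i\text{ precedes }u_j]\,a_i .$$
Averaging with weights $a_j/a$, as in [17], gives $\kappa_1(v)\ge\big(\frac12\sum_ja_j^2+\sum_{i<j}a_ia_j\big)/a=a/2$.

(2) Replace the payoff below each $v\in V$ by a worst one of the same value. The probability of entering $v$ does not change, and this event is independent of the orders drawn in the subtree of $v$. So $\sum_{v\in V}\Pr[v\text{ is entered}]\,\kappa_{\mathrm{val}(v)}(v)\le\kappa(\mathrm{root})$, and part (1) applies.

(3) Give each hanging node a worst payoff of value 0 if its parent is a $\vee$-node, and of value 1 otherwise. Then every node of the path is entered and has the value of the final leaf. If that value is 0, all nodes hanging from $\vee$-nodes are entered, so their $\kappa_0$ sum to at most $\kappa(v)$. If it is 1, the same holds for the $\kappa_1$ of the other hanging nodes. Part (1) concludes. ∎

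**Theorem 3 (Pruning dichotomy).** *Let $L$ be a finite lattice.*

1. *If $\delta(L)<\infty$, there are $c$ and $r$, depending only on $L$, such that every tree $T$ with $N$ leaves satisfies*
$$R(L,T)\le c\,(1+\log_2N)^r\,A(T).$$
*In particular $R(L,T_{b,h})=O(h^r\lambda_b^h)$ for fixed $b$.*
2. *If $\delta(L)=\infty$, there are arbitrarily large binary trees $T$, with $N$ leaves and height $O(\log N)$, such that*
$$R(L,T)\ge C(L,T)=\Omega(N)\qquad\text{and}\qquad A(T)=O(N^{\log_2\lambda_2}).$$

*Proof.* (1) We use induction on the size of the lattice; the one-element lattice costs nothing. Take $\theta$ and $e$ as in Section 6.2. By Lemma 7, $L$ has no reversal, and by Corollary 1 the induction hypothesis applies to $K=L/\theta$. Fix a best ordering of $T$. The value in $K$ of any node $u$ can then be computed at expected cost at most $M\kappa(u)$, where $M=c'(1+\log_2N)^{r'}\ge1$ and $c',r'$ depend only on $K$.

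Partition $T$ into *heavy paths* [18], by linking each internal node to a child with the most leaves. The top node of such a path is its *head*. The *level* of a head is the number of unlinked edges above it, and is at most $\log_2N$. No head is an ancestor of another head of the same level.

Assign an $e$-probe to the root and run α-β on the game of Lemma 9. Whenever it enters a head $v$, read the last leaf of its heavy path, and evaluate in $K$ all the nodes hanging from that path, using fresh randomness. This determines the $\theta$-class of every node on the path. Consequently the probe of each entered node, and the bit of each entered leaf, are known without further reads.

By Lemma 10(3), the work at the head $v$ has expected cost at most $(4M+1)\kappa(v)\le5M\kappa(v)$. The simulated game depends only on the payoff and the probe at the root, not on any random choice. So Lemma 10(2) applies to the heads of each level, and the run has expected cost at most
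$$10M(1+\log_2N)\,A(T).$$
Repeat it for each of the at most $2^n$ distinct $e$-probes. We then know the $\theta$-class of the value of the root and its image under every $e$-probe. By Lemma 8 these determine the value. The bound for uniform trees follows from Fact 1.

(2) By Lemma 7 and duality, assume (3). Let $H_0$ be a leaf labelled $e_1$, and let
$$H_{k+1}=G(H_k,H_k)\wedge G(H_k,H_k).$$
The tree $H_k$ has height $O(k)$ and $N=\Theta(4^k)$ leaves. Its value is $e_1$, and it drops to $e_0$ if any one of the $4^k$ non-auxiliary leaves does. Hence $C(L,H_k)\ge4^k$.

Now consider arbitrary win/lose payoffs on this tree. Let α-β read an auxiliary leaf before its sibling, and use uniformly random orders elsewhere. An auxiliary leaf either ends the scan or leaves the value to its sibling, so it adds at most 1 to each $\kappa_i$. Writing $\kappa_i$ for $\kappa_i(H_k)$, the tree $G(H_k,H_k)$ costs at most $2\kappa_0+O(1)$ with value 0, and at most $\kappa_1+\kappa_0/2+O(1)$ with value 1. Therefore
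$$\kappa_0(H_{k+1})\le\tfrac94\kappa_0+\tfrac12\kappa_1+O(1),\qquad\kappa_1(H_{k+1})\le\kappa_0+2\kappa_1+O(1).$$
The largest eigenvalue of this positive system is $(17+\sqrt{33})/8=\lambda_2^2$. So $A(H_k)=O(\lambda_2^{2k})=O(N^{\log_2\lambda_2})$. ∎

**Remark 2 (Width of the gap).** The gap in part (2) is the widest possible. Ben Daniel [2] has recently shown that $R(\mathbf 2,T)\ge N^{\log_2\lambda_2}$ for every tree with $N$ leaves.

## 7 Conclusions and future work

Over finite lattices, the soundness of α-β and its savings depend on different hypotheses. Distributivity is the exact condition for its deep cuts [9]. The weaker condition of defect zero is exact for certificates within a constant factor of the win/lose case, and it suffices for optimal randomized pruning of uniform trees. Finite defect is exact for matching α-β on all trees up to a polylogarithmic factor. By Proposition 1, that factor is at least logarithmic as soon as the defect is positive.

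We have not proved a converse to Theorem 2: our randomized separations use non-uniform trees, so a lattice of positive defect might still allow $O(\lambda_b^h)$ reads on uniform ones. Nor do we know whether defect zero allows a constant factor in Theorem 3(1), or whether $A(T)$ can be replaced there by $R(\mathbf 2,T)$. Our constants may be exponential in the size of the lattice. Finally, the framework of [13] allows non-commutative operations and a single rational player, and it remains to extend the classification to those algebras.
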